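# Populations of Unlabeled Networks: Graph Space Is Polynomially Far from Every Upper Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph Space, the quotient of the space of adjacency matrices by node permutations, is known to have no upper curvature bound. We show that this persists under large changes of the metric. Consider any ball around a graph with $\nu$ interchangeable nodes, for instance $\nu$ null nodes. Every embedding of the ball into a space with curvature bounded above has distortion at least $c\,\nu^{1/16}$, where $c>0$ is absolute. The target may be singular and infinite-dimensional, and its curvature bound is arbitrary. If the ball itself is given a new metric and $\nu\ge5$, an upper curvature bound requires distortion at least $\nu(\nu-2)/(4\pi)$. Below that level, some weighted pair of graphs in the ball has more than one Fréchet mean.

*Keywords:* Network-valued data, Graph Space, CAT($\kappa$) space, Bi-Lipschitz distortion, Fréchet mean

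## 1 Introduction

When each observation in a sample is a network without node labels, the natural sample space is a quotient of a Euclidean space by the permutation group. This *Graph Space* goes back to Jain and Obermayer (2009). Kolaczyk et al. (2020) study Fréchet means in it, Calissano et al. (2020) develop geodesic principal components, and Mixon et al. (2026) study certification of means in such quotients. In spaces of nonpositive curvature, such as the tree space of Billera et al. (2001), geodesics and means are unique and simple algorithms converge to the mean (Sturm, 2003). Calissano et al. (2020, Theorem 4) prove that Graph Space satisfies no upper curvature bound. After enough null nodes are added to a graph, each of its neighborhoods contains two points joined by two geodesics.

Their proof rests on an exact tie between two node matchings. It leaves open whether a moderate change of the distances would remove the problem. One could embed Graph Space in a larger space with curvature bounded above, or one could keep the set of graphs and change the metric. The cost of either remedy is its *distortion*, the factor by which ratios of distances may change.

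For each number of nodes $n$, Graph Space embeds in a Hilbert space with finite distortion, and Blum-Smith et al. (2025) show that the best such distortion is unbounded in $n$. General CAT(0) targets are harder to exclude. They can contain expanders (Kondo, 2012), so the spectral arguments used for Hilbert spaces do not transfer to them. Eskenazis et al. (2019) found a metric space that embeds coarsely in no CAT(0) space. Together with the universality theorem of Andoni et al. (2018), their work implies that clouds of $n$ points in $\mathbb R^3$ need unbounded distortion in CAT(0) spaces as $n$ grows. Such clouds can be seen as edgeless graphs with vector attributes. To our knowledge, no lower bound polynomial in the number of nodes was known for general CAT(0) targets.

This paper gives polynomial lower bounds for both remedies. They hold with scalar attributes, and in every ball around a graph with $\nu$ interchangeable nodes.

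- The main result, Theorem 7, shows that an embedding into any space with curvature bounded above has distortion at least $c\,\nu^{1/16}$. For Hilbert spaces, Riemannian manifolds and complete CAT(0) cube complexes, the bound improves to $c\sqrt\nu$ (Proposition 8).
- Theorem 10 shows that, for $\nu\ge5$, every new metric of distortion below $\nu(\nu-2)/(4\pi)$ still has non-unique means and no upper curvature bound. If it is geodesic, it also has non-unique geodesics. Distortion 1 gives back the theorem of Calissano et al. (2020).

For every $n$, we also identify the graphs near which the curvature is bounded above (Proposition 9). We do not claim that the exponents are optimal.

Several ingredients come from earlier work. Quotients of the Hamming cube by codes were used as obstructions to embedding by Khot and Naor (2006). We place them in Graph Space with the parity gadgets of Cai et al. (1992). Our CAT(0) inequality combines Pythagoras with the triangle inequality, as does the cotype argument of Eskenazis et al. (2019). Amplifying a constant gap by products is familiar from hardness of approximation (Arora et al., 1997) and network coding (Blasiak et al., 2011). Topological obstructions to averaging go back at least to Eckmann (1954). The main new step is an inequality for fixed point sets whose tensor powers are violated by codes with sparse equations.

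Section 2 fixes notation. Section 3 treats embeddings, and Section 4 treats changes of metric and Fréchet means. Two complementary proofs are in the Appendix.

## 2 Graph Space

Let $X$ be the Euclidean space of $n\times n$ adjacency matrices, with node attributes on the diagonal. Attributes may be vectors. Our constructions use only one attribute coordinate, so we write them as scalars. The group $T$ of node permutations acts orthogonally on $X$, and Graph Space is $X/T$ with the metric
$$d([x],[y])=\min_{t\in T}\|tx-y\|.$$
We write $B([x],R)$ for an open ball and $T_x=\{t\in T: tx=x\}$ for the automorphism group of $x$.

**Definition 1.** A set of nodes of $x$ is *interchangeable* if every permutation of that set, extended by the identity, lies in $T_x$. We denote by $\nu(x)$ the largest size of such a set.

**Example 1.** Null nodes are interchangeable. A graph with $k$ nodes, padded with null nodes to order $n$, therefore has $\nu(x)\ge n-k$. The zero matrix has $\nu=n$.

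Near $[x]$, only the automorphisms of $x$ affect distances.

**Lemma 1.** *Let $x\in X$. There is $\rho>0$ such that*
$$d([y],[y'])=\min_{t\in T_x}\|ty-y'\|\qquad\text{whenever }\|y-x\|,\|y'-x\|<\rho .$$
*Moreover, for every $z\in X$ we have $T_{x+\lambda z}=T_x\cap T_z$ for all sufficiently small $\lambda>0$.*

*Proof.* Choose $\rho$ so that $\|tx-x\|\ge4\rho$ for all $t\notin T_x$. For such $t$ we have $\|ty-y'\|>2\rho>\|y-y'\|$, which proves the first claim. Taking $y=y'$ gives $T_y\subset T_x$, and the second claim follows by linearity. □

## 3 On the curvature of Graph Space

### 3.1 Curvature bounds and distortion

We use CAT($\kappa$) spaces as defined in Bridson and Haefliger (1999). A metric space has *curvature bounded above* if every point is the center of a ball that is CAT($\kappa$) for some $\kappa\in\mathbb R$. We allow $\kappa$ to depend on the point. A *Hadamard space* is a complete CAT(0) space.

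**Definition 2.** The *distortion* of a map $F\colon(Z,d_Z)\to(Y,d_Y)$ is the least $D\in[1,\infty]$ for which there is $\sigma>0$ with
$$\sigma\, d_Z(a,b)\le d_Y(F(a),F(b))\le D\sigma\, d_Z(a,b)\qquad\text{for all }a,b\in Z.$$
It is infinite if no such $\sigma$ exists.

Because our statements concern arbitrarily small balls, it is enough to consider Hadamard targets.

**Lemma 2.** *Suppose that $F\colon B([x],R)\to Y$ has finite distortion $D$ and that $Y$ has curvature bounded above. For every $D'>D$, some ball around $[x]$ embeds in a Hadamard space with distortion at most $D'$.*

*Proof.* Let $U$ be a CAT($\kappa$) ball around $F([x])$. After increasing $\kappa$ and rescaling, we may assume $\kappa=1$. The Euclidean cone over $U$ is CAT(0), and so is its completion (Bridson and Haefliger, 1999, II.1.12, II.3.14 and II.3.11). Including $U$ in the cone at radius 1 turns a distance $s\le\pi$ into $2\sin(s/2)$. The distortion of this inclusion tends to 1 on sets whose diameter tends to 0. Compose it with the restriction of $F$ to a small ball. □

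We need three standard facts about a Hadamard space $Y$. The first two follow from Sturm (2003, Propositions 2.4 and 2.6). Any four points satisfy
$$d_Y(y_1,y_3)^2+d_Y(y_2,y_4)^2\le d_Y(y_1,y_2)^2+d_Y(y_2,y_3)^2+d_Y(y_3,y_4)^2+d_Y(y_4,y_1)^2. \tag{1}$$
Every point $p$ has a unique nearest point $q$ in a nonempty closed convex set $K$, and
$$d_Y(p,z)^2\ge d_Y(p,q)^2+d_Y(q,z)^2\qquad\text{for all }z\in K. \tag{2}$$
Finally, every nonempty bounded set has a unique circumcenter, the center of a smallest closed ball containing it (Bridson and Haefliger, 1999, II.2.7).

### 3.2 Binary codes in Graph Space

Let $\operatorname{wt}$ denote Hamming weight. For a linear code $C\subset\mathbb F_2^P$, put
$$|u|_C=\min_{w\in C}\operatorname{wt}(u+w).$$
A code defined by sparse equations can be realized with few nodes.

**Lemma 3.** *Let $Q$ be a binary matrix with $\omega$ nonzero entries and no zero column. Let $P$ be a set of its columns, and let $C$ be the projection of $\ker Q$ to $\mathbb F_2^P$. If $\nu(x)\ge8\omega$, then every ball around $[x]$ contains graphs $[y_u]$, $u\in\mathbb F_2^P$, such that for some $\tau>0$,*
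$$d([y_u],[y_{u'}])^2=2\tau^2\,|u-u'|_C\qquad\text{for all }u,u'.$$

*Proof.* By introducing partial sums as new variables, replace each equation with $r$ terms by $r$ equations with at most three terms. This uses $r-1$ new variables. The resulting homogeneous system has at most $2\omega$ variables and $\omega$ equations, and its solution space still projects onto $C$.

Build a graph as follows. Each variable $i$ has two nodes, $(i,0)$ and $(i,1)$. Each equation $e$ has one node $(e,\alpha)$ for every assignment $\alpha$ of its own variables that satisfies it. Join $(e,\alpha)$ to $(i,\alpha_i)$ by an undirected edge of weight 1 for every variable $i$ in $e$. Assign distinct positive numbers to the variables and equations, and use each as the attribute of the corresponding nodes.

An automorphism of this graph preserves attributes, so it sends $(i,\beta)$ to $(i,\beta+w_i)$ for some binary vector $w$. It sends $(e,0)$ to a node of $e$ adjacent to all the nodes $(i,w_i)$ with $i$ in $e$. Hence $w$ satisfies every equation. Conversely, every solution $w$ gives an automorphism, which sends $(e,\alpha)$ to $(e,\alpha+w|_e)$.

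The graph has at most $4\omega+4\omega$ nodes. Place it on interchangeable nodes of $x$, and let $z\in X$ be its adjacency matrix, extended by zeros. Put $x'=x+\lambda z$ with $\lambda>0$ small. By Lemma 1, $T_{x'}=T_x\cap T_z$. This group preserves the nodes of our graph and induces on them exactly the automorphisms described above.

Let $\Delta_u$ be the diagonal matrix with entry 1 at the nodes $(i,u_i)$, $i\in P$, and 0 elsewhere. Put $y_u=x'+\tau\Delta_u$. For small $\tau$, Lemma 1 at $x'$ gives
$$d([y_u],[y_{u'}])^2=\tau^2\min_{w\in C}\|\Delta_{u+w}-\Delta_{u'}\|^2=2\tau^2|u-u'|_C .$$
Choosing first $\lambda$ and then $\tau$ small puts all these points in the given ball. □

We will use the existence of low-density parity-check codes with linear minimum distance.

**Lemma 4** (Gallager, 1963, Chapter 2)**.** *There is $\delta>0$ with the following property. For every sufficiently large multiple $M$ of 6, there is an $(M/2)\times M$ binary matrix $Q_M$, with three ones per column and six per row, such that every nonzero vector in $\ker Q_M$ has weight at least $\delta M$.*

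### 3.3 Fixed point sets in Hadamard spaces

Let a finite $\mathbb F_2$-vector space $A$ act by isometries on a Hadamard space $Y$, and fix $p\in Y$. For a subspace $H\subset A$, the set $Y^H$ of points fixed by $H$ is closed and convex. It contains the circumcenter of each $H$-orbit. Write $P_H$ for the nearest point projection onto $Y^H$, and put
$$v(H)=d_Y(p,Y^H)^2 .$$
Then
$$\tfrac14\max_{a\in H}d_Y(p,ap)^2\le v(H)\le\max_{a\in H}d_Y(p,ap)^2. \tag{3}$$
The left inequality is the triangle inequality through $P_Hp$. The right one holds because the circumradius of the orbit $Hp$ is at most $\max_{a\in H}d_Y(p,ap)$.

**Lemma 5.** *For all subspaces $H,K\subset A$ and all $q\in Y$,*
$$d_Y(q,Y^{H+K})^2\le d_Y(q,Y^H)^2+d_Y(q,Y^K)^2 .$$

*Proof.* Put $\xi=P_Hq$, $\eta=P_Kq$ and $\zeta=P_K\xi$. Since $A$ is abelian, it preserves $Y^K$ and therefore commutes with $P_K$. Thus $\zeta$ is fixed by both $H$ and $K$. By (2),
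$$d_Y(\xi,\zeta)^2+d_Y(\zeta,\eta)^2\le d_Y(\xi,\eta)^2 .$$
Inserting this in (1) for the points $q,\xi,\zeta,\eta$ gives $d_Y(q,\zeta)^2\le d_Y(q,\xi)^2+d_Y(q,\eta)^2$. □

So $v$ is subadditive. The next lemma improves on subadditivity when the summands share a subspace.

**Lemma 6.** *If the subspaces $H_1,\dots,H_{16}$ all contain $H$, then*
$$13\,v(H)+\tfrac34\,v(H_1+\dots+H_{16})\le\sum_{s=1}^{16}v(H_s). \tag{4}$$

*Proof.* Put $q=P_Hp$ and $K=H_1+\dots+H_{16}$. Since $P_{H_s}p\in Y^H$, inequality (2) gives
$$d_Y(q,Y^{H_s})^2\le v(H_s)-v(H).$$
Repeated use of Lemma 5 yields
$$d_Y(q,Y^K)^2\le b:=\sum_s v(H_s)-16\,v(H).$$
By the triangle inequality and the Cauchy–Schwarz inequality,
$$v(K)\le\big(\sqrt{v(H)}+\sqrt b\big)^2\le4\,v(H)+\tfrac43\,b .$$
Multiplying by $3/4$ and rearranging gives (4). □

To see how (4) can be violated, take 16 planes through a common line, independent modulo that line. Suppose $v(K)$ were the number of these planes needed for their sum to contain $K$. Then (4) would read $13+12\le16$. We now realize the tensor powers of this example in Graph Space, losing only a constant factor in total.

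### 3.4 The distance to an upper curvature bound

**Theorem 7** (Graph Space is polynomially far from every upper curvature bound)**.** *There is an absolute constant $c>0$ with the following property. For every $n$, every $[x]\in X/T$ and every $R>0$, each map from $B([x],R)$ to a metric space with curvature bounded above has distortion at least*
$$c\,\nu(x)^{1/16}.$$
*In particular, the whole Graph Space requires distortion at least $c\,n^{1/16}$, and every ball around a graph with $k$ nodes requires at least $c\,(n-k)^{1/16}$.*

*Proof.* Distortion is always at least 1, so we may assume that $\nu(x)$ exceeds a large absolute constant. Let $j$ be the largest integer with $152\cdot32^j\le\nu(x)$. By Lemma 2, it suffices to consider a map of finite distortion $D$ into a Hadamard space $Y_0$.

*Step 1: the subspaces.* Let $W=\mathbb F_2^{17}$, with basis $e_0,\dots,e_{16}$, and let $I=\{1,\dots,16\}$. Put $L=\langle e_0\rangle$ and $W_s=\langle e_0,e_s\rangle$ for $s\in I$. In $A=W^{\otimes j}$, consider the $2^j$-dimensional subspaces
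$$W_{\mathbf s}=W_{s_1}\otimes\dots\otimes W_{s_j},\qquad \mathbf s\in I^j .$$
For $S\subset\{1,\dots,j\}$, let $V_S$ be the tensor product with factor $W$ in the positions of $S$ and factor $L$ elsewhere. Let $a_S\in V_S$ be the tensor with factor $e_1+\dots+e_{16}$ in the positions of $S$ and factor $e_0$ elsewhere.

*Step 2: a metric on $A$.* Put $M=6\cdot2^j$ and $E=\ker Q_M$, with $Q_M$ as in Lemma 4. Since $\dim E\ge M/2$, there are $2^j$ coordinates on which $E$ projects onto $\mathbb F_2^{2^j}$. Matching these coordinates with the basis tensors of $W_{\mathbf s}$ gives a linear surjection $\psi_{\mathbf s}\colon E\to W_{\mathbf s}$. Define
$$\psi\colon E^{I^j}\to A,\qquad \psi(u)=\sum_{\mathbf s}\psi_{\mathbf s}(u_{\mathbf s}).$$
Each basis tensor lies in some $W_{\mathbf s}$, so $\psi$ is onto. Let $|a|$ be the least total Hamming weight of a preimage of $a\in A$. We claim that
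$$|a|\le M\quad\text{for }a\in W_{\mathbf s},\qquad\qquad |a_S|\ge\delta M\,16^{|S|}. \tag{5}$$

The first bound holds because $a$ has a preimage with at most one nonzero block. For the second, suppose $\psi(u)=a_S$ and fix $\mathbf r\in I^S$. Consider the basis tensor with factor $e_{r_l}$ in each position $l\in S$ and $e_0$ elsewhere. It has coefficient 1 in $a_S$, and it occurs in the basis of $W_{\mathbf s}$ only if $\mathbf s|_S=\mathbf r$. Hence $u_{\mathbf s}\ne0$ for some such $\mathbf s$. Different $\mathbf r$ give different blocks, and each nonzero block has weight at least $\delta M$. This proves (5).

*Step 3: realization by graphs.* The code $C=\ker\psi\subset\mathbb F_2^{16^jM}$ is defined by the equations $Q_Mu_{\mathbf s}=0$ together with the coordinates of $\psi(u)=0$ in the tensor basis. These equations have
$$\omega=16^j(3M+2^j)=19\cdot32^j$$
nonzero coefficients, and every variable occurs. Thus $8\omega\le\nu(x)$, and Lemma 3 applies with $P$ the set of all columns. For $u\in E^{I^j}$ we have $|u|_C=|\psi(u)|$. The ball therefore contains a scaled copy of $A$ with the metric $|a-b|^{1/2}$. After rescaling $Y_0$, we obtain $f\colon A\to Y_0$ with
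$$|a-b|\le d_{Y_0}(f(a),f(b))^2\le D^2|a-b| .$$

*Step 4: a group action.* Let $Y$ be the space of all maps $A\to Y_0$, with
$$d_Y(g,g')^2=\frac1{\#A}\sum_{b\in A}d_{Y_0}(g(b),g'(b))^2 .$$
This is a rescaled finite product of Hadamard spaces, so it is a Hadamard space. The group $A$ acts on it isometrically by translating the argument. Take $p=f$. Then $|a|\le d_Y(p,ap)^2\le D^2|a|$, and (3) and (5) give
$$v(W_{\mathbf s})\le D^2M,\qquad v(V_S)\ge\tfrac14\,\delta M\,16^{|S|}. \tag{6}$$

*Step 5: tensorization.* Fix a position $l$ and subspaces $U\subset W^{\otimes(l-1)}$ and $U'\subset W^{\otimes(j-l)}$. Lemma 6 gives
$$13\,v(U\otimes L\otimes U')+\tfrac34\,v(U\otimes W\otimes U')\le\sum_{s\in I}v(U\otimes W_s\otimes U').$$
The coefficients are positive, so we can apply this in the positions $1,\dots,j$ in turn. We obtain
$$\sum_{S\subset\{1,\dots,j\}}13^{\,j-|S|}\left(\tfrac34\right)^{|S|}v(V_S)\le\sum_{\mathbf s\in I^j}v(W_{\mathbf s}).$$
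By (6), the left side is at least $\frac14\delta M(13+12)^j$ and the right side is at most $16^jD^2M$. Hence
$$D\ge\tfrac12\sqrt\delta\,(5/4)^j .$$
Since $(5/4)^{16}>32$ and $32^j>\nu(x)/(152\cdot32)$, the theorem follows. □

**Remark 1.** The proof adds only symmetric matrices with nonnegative entries to $x$. The theorem therefore also holds in the space of undirected graphs, and in the space of graphs with nonnegative weights.

**Remark 2.** A polynomial bound holds for the quotient of the $l_p$ metric for each fixed $1\le p<\infty$. Lemma 3 then produces distances proportional to $|u-u'|_C^{1/p}$. Put $r=16^{1/p}$. Using $(\alpha+\beta)^2\le r\alpha^2+r\beta^2/(r-1)$ in Lemma 6 replaces the coefficients $13$ and $3/4$ by $17-r$ and $1-1/r$. Step 5 then gives
$$D\ge\tfrac12\,\delta^{1/p}\big(1+(r-1)^2/16\big)^{j/2}.$$

For the targets most common in statistics, Lemma 3 and the Fourier argument of Khot and Naor (2006) give a larger exponent. The cube complexes below include the tree spaces of Billera et al. (2001), with any number of leaves.

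**Proposition 8.** *Every map from a ball $B([x],R)$ to a Hilbert space, a finite-dimensional Riemannian manifold or a complete CAT(0) cube complex has distortion at least $c\sqrt{\nu(x)}$, where $c>0$ is absolute.*

*Proof.* See the Appendix. □

These bounds are informative only for large $\nu(x)$. The following dichotomy holds for every $n$ in the full Graph Space, where directed edges are allowed.

**Proposition 9.** *If $T_x$ is trivial, small balls around $[x]$ are Euclidean. Otherwise, every map from a ball around $[x]$ to a space with curvature bounded above has distortion at least $\sqrt2\cos(\pi/8)>1.3$.*

*Proof.* See the Appendix. □

## 4 Statistics after a change of metric

A mean computed in an embedding space need not represent a graph. This is a reason to keep the set of graphs and change only the metric. We show that this requires distortion at least quadratic in $\nu(x)$, even if the only aim is uniqueness of means.

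**Definition 3.** Let $d'$ be a metric on a set $B$, let $y,z\in B$, and let $s\in[0,1]$. A *Fréchet mean* of $y,z$ with weights $1-s,s$ is a minimizer over $m\in B$ of
$$(1-s)\,d'(y,m)^2+s\,d'(m,z)^2. \tag{7}$$

**Theorem 10.** *Let $\nu=\nu(x)\ge5$, and let $d'$ be a metric on a ball $B=B([x],R)$ such that*
$$d\le d'\le D\,d,\qquad D<\frac{\nu(\nu-2)}{4\pi}.$$
*Then every neighborhood of $[x]$ contains two graphs that have more than one $d'$-Fréchet mean for some choice of weights. If $(B,d')$ is geodesic, these graphs are joined by more than one $d'$-geodesic. In all cases, no $d'$-ball around $[x]$ is CAT($\kappa$) for any $\kappa$.*

*Proof.* We construct a short loop that cannot be contracted near itself, and show that unique means would contract it.

Put $a=\lfloor(\nu-1)/2\rfloor$, $b=a+1$ and $q=ab$. Then $a+b\le\nu$ and $q\ge\nu(\nu-2)/4$, so $D\pi/q<1$. On interchangeable nodes of $x$, place two disjoint directed cycles indexed by $\mathbb Z_a$ and $\mathbb Z_b$. Let $z$ be their adjacency matrix, and put $x'=x+\lambda z$ with $\lambda>0$ small. By Lemma 1, each element of $T_{x'}$ rotates each of the two cycles, and every pair of rotations occurs.

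For $\theta\in\mathbb R$, let $u(\theta)\in X$ have the entry
$$\sqrt{2/q}\,\cos\big(\theta+2\pi(k/a+l/b)\big)$$
on the edge from $k\in\mathbb Z_a$ to $l\in\mathbb Z_b$, and zeros elsewhere. As $a$ and $b$ are coprime, $k/a+l/b$ runs once through the multiples of $1/q$ modulo 1. Since $q\ge6$, the matrices $u(0)$ and $u(\pi/2)$ are orthonormal, and
$$u(\theta)=\cos\theta\;u(0)+\sin\theta\;u(\pi/2).$$
The group $T_{x'}$ acts on their span as the group of rotations by multiples of $2\pi/q$.

Identify this plane with $\mathbb C$ by $u(\theta)\mapsto e^{i\theta}$, and let $w(y)\in\mathbb C$ be the orthogonal projection of $y-x'$ onto it. The function $w^q$ is $T_{x'}$-invariant. By Lemma 1, evaluating it on representatives near $x'$ defines a continuous function $h$ on a small ball around $[x']$.

For small $\tau>0$, consider the closed loop
$$\gamma(\theta)=[x'+\tau u(\theta)],\qquad -\pi/q\le\theta\le\pi/q .$$
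Its image $h(\gamma(\theta))=\tau^qe^{iq\theta}$ winds once around 0. Put $o=\gamma(0)$, so that $d(o,\gamma(\theta))\le\pi\tau/q$. Let $K$ be the closed $d$-ball around $o$ of radius $D\pi\tau/q<\tau$. It is compact and contains the loop. By choosing first $\lambda$ and then $\tau$ small, we can place $K$ in $B$, in the domain of $h$, and in any prescribed neighborhood of $[x]$. Every point of $K$ has a representative $y$ with $\|y-x'-\tau u(0)\|<\tau$, and hence with $|w(y)-\tau|<\tau$. So $h$ has no zero on $K$, and $\gamma$ is not contractible in $K$.

Now consider (7) for the pair $o,\gamma(\theta)$. If $s<1$, every $m$ at which (7) is no larger than at $\gamma(\theta)$ satisfies
$$d(o,m)\le d'(o,m)\le d'(o,\gamma(\theta))\le D\pi\tau/q .$$
Thus means exist and all lie in $K$. For $s=0$ the only mean is $o$, and for $s=1$ it is $\gamma(\theta)$. Suppose the mean $m(s,\theta)$ were unique for all $s$ and $\theta$. Since (7) is jointly continuous and $K$ is compact, $m$ would be continuous. It would then be a homotopy of closed loops in $K$ from the constant loop to $\gamma$, which is impossible. So some $s\in(0,1)$ and $\theta$ give two distinct means.

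Finally, let $U\subset B$ be any subset that contains $K$ and is geodesic for $d'$. Put $\ell=d'(o,\gamma(\theta))$. By the triangle inequality, (7) is at least $s(1-s)\ell^2$, with equality exactly when
$$d'(o,m)=s\ell,\qquad d'(m,\gamma(\theta))=(1-s)\ell .$$
Equality is attained on a geodesic in $U$, so both means satisfy these equations. Concatenating geodesics through each of them gives two different geodesics in $U$ from $o$ to $\gamma(\theta)$. Taking $U=B$ proves the second claim. A CAT($\kappa$) ball around $[x]$ could also serve as $U$ for all small enough choices of $\lambda$ and $\tau$. This contradicts the uniqueness of short geodesics in CAT($\kappa$) spaces (Bridson and Haefliger, 1999, II.1.4). □

For example, near a graph with 100 null nodes, no metric of distortion at most 779 makes weighted Fréchet means unique.

## 5 Discussion and conclusion

The lack of an upper curvature bound in Graph Space does not depend on the precise choice of distance. Near a padded graph, removing it by an embedding costs at least a fixed power of the number of null nodes. Removing it while staying in the set of graphs costs at least a constant times the square of that number.

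These are worst-case statements about whole balls. They do not prevent a particular dataset from being well represented in a Euclidean space or a tree space. The best exponents remain to be determined. In particular, we do not know whether the exponent $1/2$ of Proposition 8 holds for all targets with curvature bounded above.

## References

Andoni, A., A. Naor, and O. Neiman (2018). Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure 51*(3), 657–700.

Arora, S., L. Babai, J. Stern, and Z. Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences 54*(2), 317–331.

Billera, L. J., S. P. Holmes, and K. Vogtmann (2001). Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics 27*(4), 733–767.

Blasiak, A., R. Kleinberg, and E. Lubetzky (2011). Lexicographic products and the power of non-linear network coding. In *IEEE Symposium on Foundations of Computer Science*.

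Blum-Smith, B., H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose (2025). Estimating the Euclidean distortion of an orbit space. *arXiv:2506.04425*.

Bridson, M. R. and A. Haefliger (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Cai, J.-Y., M. Fürer, and N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica 12*(4), 389–410.

Calissano, A., A. Feragen, and S. Vantini (2020). Populations of unlabeled networks: Graph space geometry and geodesic principal components. MOX-Report 14/2020, Politecnico di Milano. Journal version: *Biometrika* (2024), doi:10.1093/biomet/asad024.

Eckmann, B. (1954). Räume mit Mittelbildungen. *Commentarii Mathematici Helvetici 28*, 329–340.

Eskenazis, A., M. Mendel, and A. Naor (2019). Nonpositive curvature is not coarsely universal. *Inventiones Mathematicae 217*, 833–886.

Fujiwara, K. and T. Toyoda (2012). Random groups have fixed points on CAT(0) cube complexes. *Proceedings of the American Mathematical Society 140*, 1023–1031. arXiv:1012.4147.

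Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

Jain, B. J. and K. Obermayer (2009). Structure spaces. *Journal of Machine Learning Research 10*, 2667–2714.

Khot, S. and A. Naor (2006). Nonembeddability theorems via Fourier analysis. *Mathematische Annalen 334*, 821–852.

Kolaczyk, E. D., L. Lin, S. Rosenberg, J. Walters, and J. Xu (2020). Averages of unlabeled networks: Geometric characterization and asymptotic behavior. *The Annals of Statistics 48*(1), 514–538.

Kondo, T. (2012). CAT(0) spaces and expanders. *Mathematische Zeitschrift 271*, 343–355.

Mixon, D. G., T. Needham, and N. Willey (2026). Certifiably correct Fréchet means in orbit spaces. *arXiv:2610.24191*.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics 338*, 357–390.

## Appendix: Proofs of Propositions 8 and 9

### Proof of Proposition 8

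A small ball in a Riemannian manifold embeds in Euclidean space with distortion at most 2. After shrinking $R$, the manifold case therefore follows from the Hilbert case.

Let $Y$ be a Hilbert space or a complete CAT(0) cube complex. Let $Z,Z'$ be independent points of $Y$ with the same finitely supported law. We claim that there is a 1-Lipschitz map $\phi$ from the support to a Hilbert space such that
$$\mathbb E\,d_Y(Z,Z')^2\le8\,\mathbb E\|\phi(Z)-\phi(Z')\|^2. \tag{8}$$
For a Hilbert space, take the identity. For a cube complex, the Izeki–Nayatani invariant is at most $1/2$ (Fujiwara and Toyoda, 2012, Theorem 1.4). In particular, if $m$ is the barycenter of $Z$, there is a 1-Lipschitz $\phi$ with
$$\|\phi(Z)\|=d_Y(Z,m),\qquad \|\mathbb E\phi(Z)\|^2\le\tfrac34\,\mathbb E\|\phi(Z)\|^2 .$$
Then $\mathbb E\|\phi(Z)-\phi(Z')\|^2\ge\frac12\mathbb E\,d_Y(Z,m)^2\ge\frac18\mathbb E\,d_Y(Z,Z')^2$, which is (8). This property is unchanged when $Y$ is rescaled.

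We may assume that $\nu(x)$ is large. Let $M$ be the largest multiple of 6 with $32M\le\nu(x)$, and let $C$ be the row space of $Q_M$. It is the projection to the first $M$ coordinates of the kernel of $[\,\mathrm{Id}\mid Q_M^{\mathsf T}\,]$, a matrix with $4M$ nonzero entries. By Lemma 3, a map of distortion $D$ gives, after rescaling, a map $f\colon\mathbb F_2^M\to Y$ with
$$|u-u'|_C\le d_Y(f(u),f(u'))^2\le D^2|u-u'|_C .$$

Let $u,u'$ be independent and uniform. Choose $\phi$ as in (8) for $Z=f(u)$, and put $g=\phi\circ f$. The function $g$ is $C$-invariant, so its Fourier–Walsh coefficients $\hat g(\xi)$ vanish outside $C^\perp=\ker Q_M$. With $e_1,\dots,e_M$ the standard basis,
$$D^2\ge\frac1M\sum_{i=1}^M\mathbb E\|g(u+e_i)-g(u)\|^2=4\sum_\xi\frac{\operatorname{wt}(\xi)}M\|\hat g(\xi)\|^2\ge2\delta\,\mathbb E\|g(u)-g(u')\|^2\ge\frac\delta4\,\mathbb E|u|_C .$$
The code $C$ has at most $2^{M/2}$ elements, and a Hamming ball of radius $M/10$ has at most $2^{0.47M}$. For large $M$, at least half of all $u$ therefore have $|u|_C>M/10$. Thus $D^2\ge\delta M/80$. □

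### Proof of Proposition 9

If $T_x$ is trivial, apply Lemma 1. Otherwise, choose $g\in T_x$ of prime order $p$ and a node $i$ moved by $g$. Let $z$ be a matrix that is constant on each $g$-orbit of ordered pairs of nodes, with different values on different orbits.

We claim that $T_z=\langle g\rangle$. Any $t\in T_z$ preserves each orbit of pairs. After multiplying $t$ by a power of $g$, we may assume $t(i)=i$. For every node $l$, the pair $(i,t(l))$ then equals $(g^r(i),g^r(l))$ for some $r$. This forces $p\mid r$, so $t(l)=l$, and the claim follows. By Lemma 1, $x'=x+\lambda z$ has automorphism group $\langle g\rangle$ for small $\lambda>0$.

There is a plane in $X$ on which $\langle g\rangle$ acts as the rotations by multiples of $2\pi/p$. For odd $p$, take the span of the two diagonal matrices with entries $\cos(2\pi k/p)$ and $\sin(2\pi k/p)$ at the nodes $g^k(i)$. For $p=2$, put $l=g(i)$ and take the span of $E_{ii}-E_{ll}$ and $E_{il}-E_{li}$, where the $E$'s are matrix units.

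Add to $x'$ the four vectors in this plane with length $\tau$ and angles $k\pi/(2p)$, $k=0,1,2,3$. For small $\tau$, Lemma 1 shows that their classes form a quadrilateral with sides $2\tau\sin(\pi/(4p))$ and diagonals $2\tau\sin(\pi/(2p))$. By (1), any map of these four points to a Hadamard space has distortion at least
$$\frac{\sin(\pi/(2p))}{\sqrt2\,\sin(\pi/(4p))}=\sqrt2\cos\frac{\pi}{4p}\ge\sqrt2\cos\frac\pi8 .$$
Such quadrilaterals occur in every ball around $[x]$, so Lemma 2 completes the proof. □
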